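# The least possible regret in bandits with shared information

Claude

*Autonomous unpublished manuscript*

**Keywords:** Armed bandit problem; Shared information; Direct sum; Mechanism design

## Abstract

This paper studies the armed bandit problem with shared information (AB-SI), which He, Chen, Wang and Liu introduced for learning sponsored search auctions. The arms form $K$ clusters, and each pull gives information about a whole cluster. Suppose that finding a good arm in one cluster takes $d$ observations. Must an algorithm pay this cost $K$ times? We prove that for every such reward class, the minimax regret over $T$ rounds is at least a constant multiple of

$$\min\{T,\; d+K^{1/3}T^{2/3},\; Kd+\sqrt{KT}\}.$$

We also prove that this bound is the best possible. A class of pseudo dimension $2d$, realizable by a generalized second price auction, attains it for all $K\ge2$ and all $T$, up to an absolute constant. For this class the average regret becomes small after order $K+d$ rounds, whereas UCB-SI with any strictly decreasing confidence value needs order $Kd$ rounds. The optimal algorithm uses a confidence value that first falls and then rises.

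## 1. Introduction

A search engine that sells ads through a generalized second price (GSP) auction [2] has to choose a quality score function. The choice determines both the displayed list and the prices, but users react only to the list. He, Chen, Wang and Liu [1] built the AB-SI model on this observation. Score functions are arms, those producing the same list form a cluster, and one observation of clicks evaluates the whole cluster. Their UCB-SI algorithm runs a supervised learner in each cluster and selects among the clusters optimistically.

The analysis in [1] pays for the complexity of the reward class in every cluster. This looks unavoidable: any cluster might contain the best arm, and the obvious way to find out is to learn it. It suggests a direct-sum principle, namely that if one cluster takes $d$ observations to learn, then $K$ clusters force regret of order $\min\{T,Kd\}$.

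We show that this principle is false, and we determine the correct one. Put

$$\Phi(K,d,T)=\min\{T,\; d+K^{1/3}T^{2/3},\; Kd+\sqrt{KT}\}.$$

Write $\operatorname{lc}(\mathcal F)$ for the number of observations needed to learn a reward class $\mathcal F$ to accuracy $1/4$. Write $\operatorname{Reg}(\mathcal F,K,T)$ for the minimax regret with $K$ copies of $\mathcal F$. Our main result is that, for all $K\ge2$ and $d,T\ge1$,

$$\inf_{\mathcal F:\ \operatorname{lc}(\mathcal F)\ge d}\operatorname{Reg}(\mathcal F,K,T)=\Theta\big(\Phi(K,d,T)\big), \tag{1}$$

with absolute constants. Theorem 1 gives the lower bound, which assumes no structure on the class. Theorems 2 and 3 give an algorithm and a class that attain it.

### 1.1. Related work

The closest studies fall into three groups. The first concerns bandits with side observations [3–6]. For groups of $m_1,\dots,m_K$ unrelated arms, Chen, He and Zhang [5] prove that the minimax regret is $\Theta(\sqrt{T\sum_k\ln(m_k+1)})$ for large $T$. They also show that finding an $\varepsilon$-optimal arm takes $\Theta(\varepsilon^{-2}\sum_k\ln(m_k+1))$ pulls. These are direct-sum theorems for one particular reward class. In contrast, our lower bound covers every class, and our upper bound shows that the costs of the clusters need not add up. The exponent $2/3$ is familiar from weakly observable feedback graphs [4]. Here it appears although every arm reveals its own reward.

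The second group compares testing with learning, following [7]. Under assumptions on the covariates, the value of the best linear predictor or policy can be estimated from fewer samples than are needed to find it [8,9]. Without such assumptions, testing is nearly as hard as learning for many standard classes [10]. We borrow the idea of estimating a value without finding a maximizer. In our problem, however, the observations used for estimation incur regret, and no assumption is made on the distributions.

The third group supplies our example. Januszkiewicz and Świątkowski [11] constructed high-dimensional complexes without induced squares. Brukhim et al. [12] used them to obtain unlearnable multiclass problems of Natarajan dimension one, through a lower-bound argument from [13]. We use the same complexes and that argument. Dimension enters our single-cluster bound additively, much as in the agnostic multiclass bounds of [14]. None of these works considers the choice among clusters.

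Among our other tools, Lemma 3 is a change of measure in the style of [16], Lemma 4 is due to Farber [15], and Lemma 9(a) follows the pattern of the analysis of MOSS [17].

## 2. Motivations

Suppose that an auction has $L$ slots and ranks the ads by scores $s_1\ge s_2\ge\cdots$. The ad in slot $r$, with bid $b_r$, pays $b_rs_{r+1}/s_r$ per click. The search engine therefore has two tasks. It must decide which list could earn the most, and it must find the prices that realize those earnings.

Suppose that the first task is easy, in that $n$ impressions reveal the best revenue of a list to accuracy $n^{-1/2}$. While $n<d$, the engine cannot price the list well, so each impression has constant regret. Inspecting every list $n$ times and then learning only the winner should cost about

$$Kn+T/\sqrt n+d.$$

Optimizing over $n$ gives the middle term of $\Phi$. Learning all the lists gives the last term. For $K\le d$ there are five regimes.

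| Horizon | Order of $\Phi$ |
|---|---|
| $T\le d$ | $T$ |
| $d\le T\le d^{3/2}K^{-1/2}$ | $d$ |
| $d^{3/2}K^{-1/2}\le T\le Kd^{3/2}$ | $K^{1/3}T^{2/3}$ |
| $Kd^{3/2}\le T\le Kd^2$ | $Kd$ |
| $T\ge Kd^2$ | $\sqrt{KT}$ |

This calculation is only a guide. We must prove that no class does better, and that some class is as favorable as the calculation supposes.

## 3. An online learning framework

In this section we define the problem and present the algorithm.

### 3.1. Reward classes and learning complexity

Let $\mathcal Y$ be a finite set of outcomes, such as click vectors. A *reward class* is a nonempty compact set $\mathcal F\subseteq[0,1]^{\mathcal Y}$. For a distribution $P$ on $\mathcal Y$, let $Pf$ be the mean of $f$, and call

$$h(P)=\max_{f\in\mathcal F}Pf$$

the *value* of $P$. The function $h$ is convex and is $1$-Lipschitz in total variation.

A *learner* maps i.i.d. observations from $P$ to an arm $\hat f$, possibly at random. Its *excess* is $h(P)-E[P\hat f]$. The *learning complexity* $\operatorname{lc}(\mathcal F)$ is the least $n\ge0$ for which some learner with $n$ observations has excess at most $1/4$ for every $P$.

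There are $K\ge2$ clusters, each with a copy of $\mathcal F$ and an unknown distribution $P_k$. In round $t$ the algorithm selects a cluster $k_t$ and an arm $f_t$. It observes a fresh outcome $Y\sim P_{k_t}$ and earns $f_t(Y)$. We regard the outcomes $Y_{k,1},Y_{k,2},\dots$ of each cluster as drawn in advance.

Let $N_k$ be the number of pulls of cluster $k$ in $T$ rounds, and let $\Delta_k=\max_jh(P_j)-h(P_k)$. The expected regret is

$$\sum_k\Delta_k\,EN_k+E\sum_{t=1}^T\big[h(P_{k_t})-P_{k_t}f_t\big]. \tag{2}$$

Taking the supremum over $P_1,\dots,P_K$ and then the infimum over randomized algorithms that know $T$ defines $\operatorname{Reg}(\mathcal F,K,T)$.

A graph is *square-free* if it has no induced cycle of length four. The *clique class* of a finite graph $\Gamma$ has the vertices of $\Gamma$ as outcomes and the indicators of all its cliques as arms.

### 3.2. The Sticky-SI algorithm

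The algorithm keeps the online and offline phases of UCB-SI. Its parameter $n_0$ is a power of two. Put $\varepsilon=n_0^{-1/2}$ and

$$\eta(n)=\begin{cases}\varepsilon\,(n_0/n)^{3/4},&n\le n_0,\\[2pt] \varepsilon\,\big(2-(n_0/n)^{1/8}\big),&n\ge n_0.\end{cases}$$

The decreasing branch produces exploration. The increasing branch discourages the algorithm from leaving a cluster that it has started to learn. With $\hat P_{k,n}$ the empirical distribution of $Y_{k,1},\dots,Y_{k,n}$, define the index

$$U_k(n)=h(\hat P_{k,n})+\eta(n).$$

For a clique class, the *offline rule* in a cluster with $n$ observations is as follows. Let $S_n$ be the set of vertices seen at odd positions. If $n\le1$, pull any arm. Otherwise, pull a maximal clique of the induced subgraph $\Gamma[S_n]$ that contains the most observations from even positions.

**Algorithm 1** *Sticky-SI*

1. Pull each cluster once, and set $n_k=1$ for all $k$.
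2. Select a cluster $k$ that maximizes $U_k(n_k)$.
3. Pull this cluster $n_k$ times, applying the offline rule before each pull.
4. Double $n_k$ and return to step 2.

The algorithm stops as soon as it has made $T$ pulls.

## 4. Regret analysis

We first prove the lower bound for arbitrary classes, and then the upper bound for clique classes. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only.

We use the minimax theorem [19], the inequalities of Hoeffding and Pinsker, and two further standard facts [18]. In the first, $\hat P$ is the empirical distribution of $n$ draws from $P$.

- **(B)** If $|g_i|\le1$ and $Pg_i^2\le u$ for $i\le N$, then Bernstein's inequality gives
$$E\max_i|(\hat P-P)g_i|\lesssim\sqrt{u\ln(2N)/n}+\ln(2N)/n.$$
- **(M)** If changing one of $n$ independent variables changes a function by at most $1/n$, then McDiarmid's inequality bounds its fourth central moment by $O(n^{-2})$.

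### 4.1. Arbitrary reward classes

**Theorem 1. (Lower Bound for Every Class)** *If $\operatorname{lc}(\mathcal F)\ge d\ge1$, then $\operatorname{Reg}(\mathcal F,K,T)\gtrsim\Phi(K,d,T)$.*

The distributions that make a class hard to learn may have very different values, in which case most clusters can be discarded quickly. We therefore construct hard distributions that all have exactly the same value, and whose value can be raised by a small perturbation.

Let $P^\circ$ minimize $h$, and put $h^\circ=h(P^\circ)$. By the minimax theorem, some random arm earns at least $h^\circ$ in expectation under every $P$. Call it the *safe arm*. Write $P^\lambda=(1-\lambda)P+\lambda P^\circ$. A *level* is a multiple $\tau$ of $1/400$ in $[h^\circ+1/16,\,1]$. For each level, let

$$\mathcal P_\tau=\{P^\lambda:\ P\text{ arbitrary},\ \tfrac1{32}\le\lambda\le\tfrac1{16},\ h(P^\lambda)=\tau\}.$$

**Lemma 1.**

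*(a) If $h(P)\ge h^\circ+1/8$, then $h(P^\lambda)$ is a level for some $\lambda\in[1/32,1/16]$.*

*(b) For $Q\in\mathcal P_\tau$ and $0<\theta\le1/64$, there is a distribution $Q'$ with $h(Q')\ge\tau+\theta/16$ and $\mathrm{KL}(Q\|Q')\le70\theta^2$.*

**Proof.** The function $g(\lambda)=h(P^\lambda)$ is continuous and convex. It satisfies $g(1)=h^\circ$ and $g(\lambda)\ge h(P)-\lambda$.

In (a), we have $g(1/16)\ge h^\circ+1/16$, and convexity gives

$$g(\tfrac1{32})-g(\tfrac1{16})\ge\tfrac1{31}\big(g(\tfrac1{32})-h^\circ\big)\ge\tfrac3{992}>\tfrac1{400}.$$

The intermediate value theorem gives the required $\lambda$.

In (b), write $Q=P^\lambda$ and take $Q'=P^{\lambda-\theta}$. Convexity gives

$$g(\lambda-\theta)-g(\lambda)\ge\theta\,\frac{\tau-h^\circ}{1-\lambda}\ge\frac{\theta}{16}.$$

By data processing, $\mathrm{KL}(Q\|Q')$ is at most the divergence between Bernoulli laws with means $\lambda$ and $b=\lambda-\theta$. Since $1/64\le b\le1/16$, this is at most $\theta^2/(b(1-b))\le70\theta^2$. □

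**Lemma 2.** *There is an absolute constant $d_0\ge3$ with the following property. Let $\operatorname{lc}(\mathcal F)\ge d\ge d_0$ and $n=\lfloor d/3\rfloor$. Then some $\mathcal P_\tau$ carries a finitely supported prior under which every learner with at most $n$ observations has average excess at least $1/16$.*

**Proof.** Suppose not. Identify a learner with its mean output, which is a map from $\mathcal Y^n$ to the convex hull of $\mathcal F$. These maps form a compact convex set on which the excess is affine. By the minimax theorem, each nonempty $\mathcal P_\tau$ has a learner $A_\tau$ with excess at most $1/16$ throughout $\mathcal P_\tau$.

Take $n$ observations from an arbitrary $P$. For each such $\tau$ and each $j\in\{0,\dots,n\}$, replace a uniformly random set of $j$ observations by fresh draws from $P^\circ$, and run $A_\tau$. Together with the safe arm, this produces at most $400(n+1)+1$ candidates.

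One of these candidates has excess at most $3/16$. If $h(P)<h^\circ+1/8$, the safe arm does. Otherwise take $\lambda$ from Lemma 1(a), and put $\tau=h(P^\lambda)$. When $j$ is binomial with parameters $n$ and $\lambda$, the input to $A_\tau$ is an i.i.d. sample from $P^\lambda$. Hence some fixed $j$ gives excess at most $1/16$ under $P^\lambda$. The excess of this candidate under $P$ is at most $1/16+2\lambda\le3/16$.

Now select the empirically best candidate on $n$ further observations. By (B), this adds $O(\sqrt{\ln(2n)/n})$ to the excess, which is at most $1/16$ if $d_0$ is large enough. Thus $\operatorname{lc}(\mathcal F)\le2n<d$, a contradiction. □

**Lemma 3.** *Fix an algorithm with worst-case regret $R$. Draw $P_1,\dots,P_K$ independently from finitely supported priors on the same $\mathcal P_\tau$. If $0\le m\le3T/4$ and $\Pr(N_k\le m)\ge1/32$ for some $k$, then $R\gtrsim T/\sqrt{m+1}$.*

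**Proof.** Replace $P_k$ by the distribution from Lemma 1(b), with $\theta=1/(400\sqrt{m+1})$. The event $\{N_k\le m\}$ is determined by the first $\lfloor m\rfloor$ outcomes of cluster $k$, the outcomes of the other clusters, and the algorithm's random seed.

Apply Pinsker's inequality conditionally on $P_1,\dots,P_K$. The replacement changes the probability of the event by at most $\sqrt{35m\theta^2}\le1/64$. So with probability at least $1/64$, the algorithm spends at least $T/4$ rounds outside cluster $k$. Each of these rounds now costs at least $\theta/16$. □

**Proof of Theorem 1.** Fix an algorithm with worst-case regret $R$.

*Step 1.* Since $\operatorname{lc}(\mathcal F)\ge1$, the safe arm has excess above $1/4$ for some $P$. For this $P$ we have $h(P)>h^\circ+1/4$, so some $\mathcal P_\tau$ is nonempty by Lemma 1(a). Give every cluster a fixed member of it.

Some $k$ has $EN_k\le T/K$, and hence $\Pr(N_k\le3T/(2K))\ge1/3$. Lemma 3 yields

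$$R\gtrsim\min\{T,\sqrt{KT}\}. \tag{3}$$

This proves the theorem when $T<K$ or $d<d_0$. From now on assume $T\ge K$ and $d\ge d_0$, and take $n$ and the prior from Lemma 2.

*Step 2.* Draw one distribution from the prior and give it to all the clusters. Each of the first $\min\{T,n\}$ rounds has average regret at least $1/16$. Therefore

$$R\gtrsim\min\{T,d\}. \tag{4}$$

*Step 3.* Draw the $K$ distributions independently from the prior, and put $m=\min\{n,\lfloor(T/K)^{2/3}\rfloor\}$. Then $1\le m\le T/2$. If $\Pr(N_k\le m)\ge1/32$ for some $k$, Lemma 3 gives $R\gtrsim K^{1/3}T^{2/3}$.

Otherwise, fix $k$ and $j\le m$. Consider the arm used at the $j$th pull of cluster $k$, taking a fixed arm if this pull never occurs. It is the output of a learner that sees $j-1$ observations from $P_k$ and simulates the other clusters from the prior. Its average excess is therefore at least $1/16$. The event that the pull never occurs accounts for at most $1/32$ of this.

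Summing over $j$ and $k$ gives $R\ge Km/32$. In both cases,

$$R\gtrsim\min\{Kd,\;K^{1/3}T^{2/3}\}. \tag{5}$$

The sum of the right sides of (3), (4) and (5) is at least $\Phi(K,d,T)$. □

In an auction, different lists usually offer different prices. The bound extends to this case, because an impression without a click earns nothing.

**Corollary 1.** *Let $K>400$ clusters have possibly different reward classes, each of learning complexity at least $d\ge1$. Suppose that each class has an outcome on which all its arms earn zero. Then the minimax regret is $\gtrsim\Phi(K,d,T)$.*

**Proof.** Assign each cluster a level and a prior, using Lemma 2 if $d\ge d_0$ and Step 1 otherwise. At least $K'=\lceil K/400\rceil\ge2$ clusters have the same level. Keep $K'$ of these, and concentrate all other clusters on their zero outcomes. Those clusters give neither reward nor information, so they can be removed.

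Steps 1 and 3 and Lemma 3 require only a common level, so they apply to the $K'$ remaining clusters. For Step 2, keep a single cluster. Finally, $\Phi(K',d,T)\gtrsim\Phi(K,d,T)$. □

### 4.2. Clique classes of square-free graphs

**Theorem 2. (Regret Bound for Sticky-SI)** *Let $\mathcal F$ be the clique class of a square-free graph whose cliques have at most $d$ vertices. For $T\ge K$, the regret of Sticky-SI is*

$$\lesssim \frac{T}{\sqrt{n_0}}+K\sqrt{n_0}+d+K\min\{d,n_0\}. \tag{6}$$

*Consequently, $\operatorname{Reg}(\mathcal F,K,T)\lesssim\Phi(K,d,T)$ for all $T$.*

Lemmas 4–7 show that the empirical value of a cluster is accurate, with no dependence on $d$. Lemmas 8 and 9 then bound the two parts of (2).

**Lemma 4** ([15]). *A square-free graph on $s\ge1$ vertices has at most $s^2$ maximal cliques.*

**Proof.** Add the vertices one at a time, and let $Q$ be a maximal clique after $v$ is added. If $Q\setminus\{v\}$ was maximal before, it determines $Q$. Otherwise $v\in Q$, and some non-neighbor $u$ of $v$ is adjacent to all of $Q\setminus\{v\}$. The common neighbors of $u$ and $v$ form a clique, so $Q$ consists of these vertices and $v$. Thus the $i$th vertex increases the count by at most $i-1$. □

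In the next two lemmas, $\Gamma$ is square-free with vertex set $V\ne\emptyset$, and $P$ is a distribution on a finite set containing $V$. Let $\omega$ be the largest mass of a clique, and call $\gamma(Q)=\omega-P(Q)$ the *gap* of a clique $Q$.

**Lemma 5.** *Let $0<\delta\le1$. If cliques $Q_1,\dots,Q_N$ have gaps at most $\delta$ and satisfy $P(Q_i\triangle Q_j)>6\delta$ for $i\ne j$, then $N\le(9/\delta)^4$.*

**Proof.** Assume $N\ge2$, and take two of the cliques, $Q$ and $Q'$. Then

$$P(Q\cup Q')=\tfrac12\big[P(Q)+P(Q')+P(Q\triangle Q')\big]>\omega+2\delta.$$

In particular, $A=Q\setminus Q'$ has mass above $2\delta$. For $a\in A$, let $B_a$ be the set of its non-neighbors in $Q'\setminus Q$. These sets are nested. Indeed, vertices $b\in B_a\setminus B_{a'}$ and $b'\in B_{a'}\setminus B_a$ would give the induced cycle $a,a',b,b'$.

List $A$ in order of decreasing $B_a$. Let $A'$ be the shortest initial segment of mass above $\delta$, and let $a$ be its last vertex. There are no edges between $A'$ and $B_a$. Deleting $A'\setminus\{a\}$ and $B_a$ from $Q\cup Q'$ leaves a clique, so $P(B_a)>\delta$.

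Doing this for every pair gives at most $N(N-1)$ sets of mass above $\delta$. A sample of size $s=\lceil2\ln N/\delta\rceil$ misses each of them with probability at most $N^{-2}$. Hence some $S\subseteq V$ with $|S|\le s$ meets them all.

No two of the sets $Q_i\cap S$ lie in a common clique. Lemma 4 and the inequality $\ln N\le4N^{1/4}$ now give $N\le s^2\le81\sqrt N/\delta^2$. □

**Lemma 6.** *Suppose that $|V|\le2n^3$, and let $\hat P$ be the empirical distribution of $n$ draws from $P$. Put*

$$Z=\max_Q\big[(\hat P-P)(Q)-\gamma(Q)/2\big]_+,$$

*where $Q$ ranges over the maximal cliques. Then $EZ^4\lesssim n^{-2}$.*

**Proof.** There are at most $4n^6$ maximal cliques. Put $\delta_j=2^{-j}$, and let $J\ge0$ be the least integer with $\delta_J\le n^{-1/4}$. By Hoeffding's inequality, the cliques with gap above $\delta_J$ contribute at most $4n^6e^{-\sqrt n/8}\lesssim n^{-1/2}$ to $EZ$.

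Let $\mathcal M_{J+1}$ consist of the remaining maximal cliques, with the distance $P(Q\triangle Q')$. For $0\le j\le J$, let $\mathcal M_j$ be a maximal subfamily of $\mathcal M_{J+1}$ whose pairwise distances exceed $6\delta_j$. Then $|\mathcal M_0|=1$, and Lemma 5 gives $|\mathcal M_j|\le(9/\delta_j)^4$.

For $1\le j\le J+1$, link each member of $\mathcal M_j$ to a member of $\mathcal M_{j-1}$ within distance $6\delta_{j-1}$. Telescope along the links, and apply (B) to the differences of indicators at each stage. This gives

$$E\max_{Q\in\mathcal M_{J+1}}|(\hat P-P)(Q)|\lesssim\frac1{\sqrt n}+\sum_{j=1}^J\Big(\sqrt{\frac{j2^{-j}}n}+\frac jn\Big)+\sqrt{\frac{\ln(2n)}{n^{5/4}}}+\frac{\ln(2n)}n\lesssim\frac1{\sqrt n}.$$

Thus $EZ\lesssim n^{-1/2}$, and (M) completes the proof. □

**Lemma 7.** *For the clique class of any square-free graph and any $P$, the empirical distribution $\hat P_n$ satisfies $E|h(\hat P_n)-h(P)|^4\lesssim n^{-2}$.*

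**Proof.** Put $b(n)=Eh(\hat P_n)-h(P)$. It is nonnegative by convexity, and it tends to zero by the law of large numbers.

Draw $N=2n^3$ observations, and resample $n$ of them with replacement. Condition on the $N$ observations, and apply Lemma 6 to the subgraph they induce, with the distribution $\hat P_N$. The empirical value of the resample is at most $h(\hat P_N)+Z$.

The resampled indices are distinct with probability at least $1-1/(4n)$. Conditionally on this event alone, the resample is an i.i.d. sample from $P$. Hence

$$b(n)\le b(2n^3)+O(n^{-1/2}).$$

Iterating gives $b(n)\lesssim n^{-1/2}$. Now apply (M). □

We now return to the setting of Theorem 2.

**Lemma 8.** *The offline rule satisfies*

$$E\sum_{t=1}^T\big[h(P_{k_t})-P_{k_t}f_t\big]\lesssim\varepsilon T+K/\varepsilon+\sum_kE\min\{d,N_k\}.$$

**Proof.** Fix a cluster $k$ and an optimal clique $Q^*$ for $P_k$. Put $\mu_n=P_k(Q^*\setminus S_n)$. For $n\ge2$, let $X_n$ be the gap within $\Gamma[S_n]$ of the clique chosen after $n$ observations, and set $X_0=X_1=1$. Since $Q^*\cap S_n$ is a clique of $\Gamma[S_n]$, pull number $n+1$ loses at most $\mu_n+X_n$.

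For $n\ge2$, condition on $S_n$, and let $\hat P$ be the empirical distribution of the even positions. Lemma 6 applies because $|S_n|\le2\lfloor n/2\rfloor^3$. Let $Q^\circ$ be a maximal clique of $\Gamma[S_n]$ with gap zero. The chosen clique has $\hat P$-mass at least $\hat P(Q^\circ)$, so

$$X_n\le Z+X_n/2+|(\hat P-P_k)(Q^\circ)|.$$

It follows that $EX_n^4\lesssim(n+1)^{-2}$. Using $x\le\varepsilon+x^4/\varepsilon^3$, we obtain

$$E\sum_{n<N_k}X_n\le\varepsilon EN_k+\sum_{n<n_0}EX_n+\varepsilon^{-3}\sum_{n\ge n_0}EX_n^4\lesssim\varepsilon EN_k+1/\varepsilon.$$

Since $\mu_n$ is nonincreasing, $\sum_{n<N_k}\mu_n$ is at most twice the sum over even $n$. The outcome $Y_{k,n+1}$ is independent of the pair $(S_n,\mathbf 1\{N_k>n\})$. Therefore

$$E[\mu_n\mathbf 1\{N_k>n\}]=\Pr(N_k>n,\ Y_{k,n+1}\in Q^*\setminus S_n).$$

For even $n$, the event on the right adds a new vertex of $Q^*$ to $S_n$. This happens at most $\min\{d,N_k\}$ times. Thus $E\sum_{n<N_k}\mu_n\le2E\min\{d,N_k\}$. Summing over $k$ proves the lemma. □

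**Lemma 9.** *Sticky-SI satisfies*

*(a) $\sum_k\Delta_kEN_k\lesssim\varepsilon T+K/\varepsilon$;*

*(b) $E\sum_{k\ne k_T}N_k\lesssim Kn_0$, where $k_T$ is the cluster of the last round.*

**Proof.** In this proof $n$ ranges over the powers of two. Put

$$e_{k,n}=|h(\hat P_{k,n})-h(P_k)|,\qquad W_{k,n}=[e_{k,n}-\eta(n)]_+.$$

(a) We have $W_{k,n}\le e_{k,n}^4/\eta(n)^3$. By Lemma 7,

$$EW_{k,n}\lesssim\begin{cases}\varepsilon\,(n/n_0)^{1/4},&n\le n_0,\\ \varepsilon\,(n_0/n)^2,&n\ge n_0.\end{cases}$$

Summing geometric series gives

$$\sum_nEW_{k,n}\lesssim\varepsilon,\qquad\sum_nn\,EW_{k,n}\lesssim1/\varepsilon,\qquad\sum_{n\le n_0}n\,\eta(n)\lesssim1/\varepsilon. \tag{7}$$

Let $k^*$ be a best cluster, and put $\xi=\sum_nW_{k^*,n}$. The index of $k^*$ never falls below $h(P_{k^*})-\xi$. So if cluster $k$ is selected with count $n$, then

$$\Delta_k\le\xi+2\eta(n)+W_{k,n}.$$

Each pair $(k,n)$ is selected at most once and causes at most $n$ pulls. There are $T$ pulls in total, and $\eta(n)\le2\varepsilon$ for $n\ge n_0$. Including the first $K$ pulls, we get

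$$\sum_k\Delta_kN_k\le K+T\xi+4\varepsilon T+\sum_k\Big(2\sum_{n\le n_0}n\,\eta(n)+\sum_nn\,W_{k,n}\Big).$$

Taking expectations and using (7) proves (a).

(b) The final count of a cluster $k\ne k_T$ is a power of two. Suppose that it equals $n\ge2n_0$. The index $U_k(n/2)$ was maximal when $k$ was last selected, and the other indices did not change during that batch. Since $k$ was not selected again, $U_k(n)\le U_k(n/2)$. Hence

$$e_{k,n}+e_{k,n/2}\ge\eta(n)-\eta(n/2)=(2^{1/8}-1)\,\varepsilon\,(n_0/n)^{1/8}.$$

By Lemma 7 and Markov's inequality, this event has probability $\lesssim(n_0/n)^{3/2}$. Therefore

$$E[N_k\mathbf 1\{k\ne k_T\}]\lesssim n_0+\sum_{n\ge2n_0}n\,(n_0/n)^{3/2}\lesssim n_0.$$

Summing over $k$ proves (b). □

**Proof of Theorem 2.** The sum $\sum_k\min\{d,N_k\}$ is at most $Kd$. It is also at most $d+\sum_{k\ne k_T}N_k$. Substituting Lemmas 8 and 9 into (2) therefore gives (6).

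Taking $n_0$ within a factor of two of $(T/K)^{2/3}$ gives regret $O(d+K^{1/3}T^{2/3})$. Taking it within a factor of two of $T/K$ gives $O(Kd+\sqrt{KT})$. Finally, the regret never exceeds $T$, and $\Phi=T$ when $T<K$. □

## 5. A matching example

In this section we exhibit a class to which both theorems apply, and we realize it as an auction.

### 5.1. The reward class

**Theorem 3. (Tightness)** *For every $d\ge1$ there is a class $\mathcal F_d$ of pseudo dimension $2d$ with the following properties.*

*(a) $\operatorname{lc}(\mathcal F_d)\ge d$, and $\operatorname{Reg}(\mathcal F_d,K,T)=\Theta(\Phi(K,d,T))$ for all $K\ge2$ and $T\ge1$.*

*(b) Run UCB-SI with any offline learner. Suppose that in each round its confidence value is a strictly decreasing function of the number of pulls, the same function for all clusters. For $T\ge K$, its worst-case regret on $\mathcal F_d$ is at least $\min\{T,Kd\}/8$.*

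Part (a) and Theorem 1 prove (1). Part (b) covers both confidence values proposed in [1]. The proof uses the following theorem of Januszkiewicz and Świątkowski, in the form stated in [12].

**Lemma 10** ([11,12]). *For every $D\ge2$ there are a finite group $G$ and subgroups $H_1,\dots,H_D$ such that:*

1. *for each $j$, some element $\sigma_j$ lies in every $H_i$ with $i\ne j$ but not in $H_j$;*
2. *the graph on the left cosets $gH_i$, in which two distinct cosets are adjacent when they intersect, is square-free.*

**Proof of Theorem 3.** Take $D=2d$, and let $\mathcal F_d$ be the clique class of this graph. Call $i$ the *type* of $gH_i$. Distinct cosets of one type are disjoint, so a clique has at most one vertex of each type. The sets $Q_g=\{gH_1,\dots,gH_D\}$ are cliques of size $2d$. A set is shattered exactly when it is a clique, so the pseudo dimension is $2d$.

Draw $g$ uniformly from $G$, and let $P$ be uniform on $Q_g$. Then $h(P)=1$. Condition on the types of $n$ observations, and let $j$ be an unobserved type. The map $g\mapsto g\sigma_j$ preserves the law of $g$ and all the observations, but it changes $gH_j$. Hence the clique output by any learner contains $gH_j$ with probability at most $1/2$.

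The average excess is therefore at least $(2d-n)/(4d)$, which exceeds $1/4$ when $n<d$. Thus $\operatorname{lc}(\mathcal F_d)\ge d$, and Theorems 1 and 2 give (a).

For (b), draw the $K$ distributions independently in this way. UCB-SI selects the cluster that maximizes the empirical value plus the confidence value. Every empirical value equals $1$, so it always selects a least-pulled cluster. Each cluster thus receives at least $\lfloor T/K\rfloor$ pulls. Each of its first $\min\{d,\lfloor T/K\rfloor\}$ pulls has average regret above $1/4$. The total is at least $\min\{Kd,T\}/8$. □

For example, when $K=d$ and $T=d^2$, UCB-SI has regret at least $T/8$, whereas Sticky-SI has regret $O(T^{5/6})$.

### 5.2. Realization as an auction

Number the vertices of the graph $1,\dots,L$, and use $L$ slots. Take $K$ disjoint groups of $L+1$ ads, all bidding $1$. Give the ads distinct standard basis vectors as features, so that every positive score vector comes from a linear quality score.

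For each group $k$ and each clique $Q$, admit one weight vector. It gives the ads of group $k$ the scores

$$s_1=1,\qquad s_{r+1}=s_r\,\frac{1+\mathbf 1_Q(r)}3\quad(1\le r\le L),$$

and gives all other ads positive scores below $s_{L+1}$. The displayed list depends only on $k$, and the GSP price in slot $r$ is $(1+\mathbf 1_Q(r))/3$.

Suppose that each user clicks exactly one slot, drawn from an unknown distribution $P_k$. This is the problem of Theorem 3 with all regrets divided by three, so its minimax regret is $\Theta(\Phi(K,d,T))$.

The number of slots is enormous. The example identifies the limits of the AB-SI model, and we make no claim that auctions of practical size attain them.

## 6. Conclusion and future work

We have determined, up to absolute constants, the least regret that $K$ clusters can have when each takes $d$ observations to learn. Every class incurs the cost $Kd$ once $T\ge Kd^{3/2}$. At shorter horizons, some classes allow the search engine to compare all the clusters while learning only one.

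Three questions remain. First, how does the least possible regret change when the number of outcomes is polynomial in $d$? Second, can the rate $\Phi$ be attained without knowing $T$? Third, which analogue of (1) holds when the whole learning curve of a class is prescribed, rather than its sample complexity at one accuracy?
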